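# A Short Proof of the Universality Theorem for Anisotropic Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temlyakov proved that the greedy algorithm for one fixed orthonormal basis $U^d$ approximates each periodic Hölder–Nikol'skii class $NH_q^R$ in $L_p$ at the rate $m^{-g(R)}$, provided $1<q,p<\infty$ and $g(R)>(1/q-1/p)_+$. He also showed that this rate is best possible for $U^d$ and, if $p\ge2$, for all orthonormal bases. We give a short proof of all three statements. The upper estimate comes from one sum of truncated coefficients, which bounds both the error and the number of selected terms. The lower estimates come from one exponential and one fourth moment. The Littlewood–Paley inequality and entropy numbers are not needed. Beyond elementary analysis, we use only M. Riesz's theorem and Bernstein's inequality, both in one variable.

*AMS classification:* 41A25, 41A46.

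*Key words and phrases:* Greedy algorithm, Universal basis, Anisotropic smoothness, $m$-term approximation.

## 1. Introduction

This paper concerns the choice of a basis for approximating a function whose smoothness is unknown and may differ from one variable to another. Let $\mathbf T^d=[0,2\pi]^d$ carry the normalized Lebesgue measure. For $R\in(0,\infty)^d$ put $l_j:=[R_j]+1$ and
$$g:=g(R):=(1/R_1+\dots+1/R_d)^{-1}.$$
The Hölder–Nikol'skii class $NH_q^R$ consists of the periodic functions with
$$\|f\|_q\le1,\qquad \|\Delta_t^{l_j,j}f\|_q\le|t|^{R_j},\qquad t\in\mathbf R,\quad j=1,\dots,d. \tag{1.1}$$
Here $\Delta_t^{l,j}$ denotes the difference of order $l$ and step $t$ in $x_j$.

For a system $\Psi$, let $\sigma_m(f,\Psi)_p$ be the $L_p$-distance from $f$ to the linear combinations of $m$ elements of $\Psi$. Its supremum over a class $F$ is $\sigma_m(F,\Psi)_p$. The infimum of the latter over all orthonormal bases of $L_2(\mathbf T^d)$ is $\sigma_m(F,\mathbf O)_p$. The greedy approximant $G_m^{L_p}(f,\Psi)$ is the sum of the $m$ terms of largest $L_p$-norm in the expansion of $f$, with ties broken arbitrarily.

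The following is the main result of [10], stated there as (1.3), (1.5) and Theorem 3.3; see also the survey [5]. The basis $U^d$ consists of products of shifted Dirichlet-type kernels and is defined in Section 3. We write $R\in[A,B]$ if $A_j\le R_j\le B_j$ for all $j$.

**Theorem 1.1** (Temlyakov). *Let $1<q,p<\infty$, $A,B\in(0,\infty)^d$, and*
$$g(A)>(1/q-1/p)_+. \tag{1.2}$$
*Then, uniformly in $R\in[A,B]$ and $m\ge1$,*
$$\sigma_m(NH_q^R,U^d)_p\asymp\sup_{f\in NH_q^R}\|f-G_m^{L_p}(f,U^d)\|_p\asymp m^{-g(R)}.$$
*If in addition $p\ge2$, then also*
$$\sigma_m(NH_q^R,\mathbf O)_p\asymp m^{-g(R)}.$$

Thus for $p\ge2$ the basis $U^d$ is *universal*: up to one constant factor, it is the best orthonormal basis for all these classes at once.

The proof in [10] is the only proof of the full statement that we know. It has three parts, and we simplify each of them.

1. The upper estimate in [10] uses one lemma to count the coefficients above a threshold and another to bound the remainder. Both depend on the Littlewood–Paley inequality and on the position of the exponents relative to $2$. We estimate a single quantity, which dominates both the count and the remainder. The dyadic blocks are added by the triangle inequality, and there are no cases in $p$ and $q$. This also gives the theorem for general bases [10, Theorem 2.1] under a weaker hypothesis.

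2. The lower estimate for $U^d$ is deduced in [10] from the asymptotics of the entropy numbers of $NH_q^R$ and a theorem of [9] comparing entropy with $m$-term approximation. We test on one exponential.

3. For arbitrary orthonormal bases, [10] refers to Kashin's theorem on cubes [6]. We keep the cube and prove what is needed about it by computing a fourth moment.

Several ingredients are borrowed. The splitting of scales in Lemma 2.1 and the interpolation used above the critical scale follow [10]. For $p=2$, sums of truncated coefficients are familiar as the ideal risk of Donoho and Johnstone [4]. Random signs were used by Donoho [3], together with Khintchine's inequality, to show that no orthonormal basis compresses a cube. Our proof of Lemma 3.2 is a version of that idea. Lemma 3.1 is a form of the classical Marcinkiewicz inequality [11, Ch. X], and the averaging of differences in Theorem 3.1 is the usual Jackson–Stechkin device. We include proofs of all of these.

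Related results hold in other settings. Neumann and von Sachs [8] and Neumann [7] showed that tensor-product wavelet thresholding adapts to anisotropy in statistical estimation. Byrenheid, Hübner and Weimar [2] obtain rates without logarithms for hybrid smoothness by working in sequence spaces. Adcock and Gupta [1] treat $L_2$-based anisotropic Sobolev classes with the trigonometric system.

Throughout, $R$ lies in a fixed box $[A,B]\subset(0,\infty)^d$. For a single $R$, take $A=B=R$. The constants in $\ll$ and $\asymp$ may depend on $d$, $A$, $B$, the integrability exponents, and the constants in the hypotheses. They never depend on $R$, $f$, $m$ or the scale.

## 2. Upper Estimates for General Bases

For a vector $s$ of $d$ nonnegative integers put $|s|:=s_1+\dots+s_d$. Let $D_s$ be the set of the $2^{|s|}$ dyadic boxes in $[0,1)^d$ with side lengths $2^{-s_1},\dots,2^{-s_d}$. For numbers $c=\{c_I\}$ indexed by dyadic boxes, write
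$$\|c\|_{s,r}:=\Big(\sum_{I\in D_s}|c_I|^r\Big)^{1/r},\qquad 0<r<\infty.$$
The anisotropy enters through the level function
$$\lambda(s):=g^{-1}\max_jR_js_j.$$
The condition $\lambda(s)\le t$ says that $s_j\le gt/R_j$ for every $j$, and these $d$ bounds add up to $t$. Multiplying $d$ geometric sums gives
$$\sum_{\lambda(s)\le t}2^{\alpha|s|}\le(1-2^{-\alpha})^{-d}\,2^{\alpha t},\qquad \alpha>0,\quad t\in\mathbf R. \tag{2.1}$$

The quantity we estimate is
$$W(h):=\sum_sw_s,\qquad w_s:=\Big(\sum_{I\in D_s}\min(|c_I|,h)^p\Big)^{1/p},\qquad h>0.$$

**Lemma 2.1.** *Let $1<q,p<\infty$, let (1.2) hold, and suppose that for all $s$*
$$\|c\|_{s,q}\ll2^{(1/q-1/p)|s|-g\lambda(s)}. \tag{2.2}$$
*If $h=2^{-n(g+1/p)}$ with $n\in\mathbf R$, then $W(h)\ll h2^{n/p}=2^{-gn}$.*

**Proof.** By (1.2) we can fix $\theta$ with
$$\frac1{1+pg(A)}<\theta<\min(1,q/p).$$
Then $\gamma:=g\theta-(1-\theta)/p\ge g(A)\theta-(1-\theta)/p>0$.

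Clearly $w_s\le h2^{|s|/p}$, so (2.1) gives
$$\sum_{\lambda(s)\le n}w_s\ll h2^{n/p}=2^{-gn}.$$
For the other blocks we use $\min(|c_I|,h)\le h^{1-\theta}|c_I|^\theta$. Since $p\theta<q$, Hölder's inequality and (2.2) yield
$$w_s\le h^{1-\theta}\|c\|_{s,p\theta}^\theta\le h^{1-\theta}2^{(1/p-\theta/q)|s|}\|c\|_{s,q}^\theta\ll(h2^{|s|/p})^{1-\theta}2^{-g\theta\lambda(s)}.$$
Hence, by (2.1) again, for $k=1,2,\dots$ we have
$$\sum_{n+k-1<\lambda(s)\le n+k}w_s\ll(h2^{(n+k)/p})^{1-\theta}2^{-g\theta(n+k)}=2^{-gn}2^{-\gamma k}.$$
Summation over $k$ finishes the proof. ∎

**Lemma 2.2.** *Under the assumptions of Lemma 2.1, let functions $\psi_I\in L_p$ satisfy*
$$\Big\|\sum_{I\in D_s}b_I\psi_I\Big\|_p\ll\|b\|_{s,p} \tag{2.3}$$
*for all $s$ and $b$. Then the series of blocks $f:=\sum_s\big(\sum_{I\in D_s}c_I\psi_I\big)$ converges absolutely in $L_p$. If $\Lambda$ indexes $m$ largest of the numbers $|c_I|$, then*
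$$\Big\|f-\sum_{I\in\Lambda}c_I\psi_I\Big\|_p\ll m^{-g}.$$

**Proof.** For each $h>0$ we have $W(h)<\infty$, so only finitely many $|c_I|$ exceed $h$. Thus sets $\Lambda$ as above exist. Also $\|c\|_{s,p}=w_s$ for all but finitely many $s$, which gives the convergence.

Now take $h:=\min_{I\in\Lambda}|c_I|$. If $h=0$, the error is zero. Otherwise write $h=2^{-n(g+1/p)}$. The number $\min(|c_I|,h)$ equals $h$ on $\Lambda$ and equals $|c_I|$ off $\Lambda$. Therefore
$$hm^{1/p}\le\Big(\sum_sw_s^p\Big)^{1/p}\le W(h),\qquad \Big\|f-\sum_{I\in\Lambda}c_I\psi_I\Big\|_p\ll W(h).$$
By Lemma 2.1, the first relation gives $m\ll2^n$. The second then bounds the error by a constant times $2^{-gn}\ll m^{-g}$. ∎

Only these two lemmas are needed for Theorem 1.1. Before turning to $U^d$, we show that they also give the general theorem of [10].

Let $\Psi=\{\psi_I\}$ be a basis of $L_q$ on the cube or the torus, with coefficients $f_I$ and block projections $\delta_sf:=\sum_{I\in D_s}f_I\psi_I$. Assume the following, uniformly in $s$:

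- (a) $\|\psi_I\|_p\asymp2^{(1/q-1/p)|s|}\|\psi_I\|_q$ for $I\in D_s$;
- (b) $\|\sum_{I\in D_s}b_I\psi_I\|_r^r\asymp\sum_{I\in D_s}\|b_I\psi_I\|_r^r$ for $r=p$ and $r=q$;
- (c) for $f\in L_q$, the rectangular partial sums of $\sum_s\delta_sf$ tend to $f$ in $L_q$;
- (d) $\|\delta_sf\|_q\ll\|f\|_q$.

Conditions (a)–(c) are contained in assumptions (2.1)–(2.3) of [10]. Condition (d) follows from the Littlewood–Paley assumption (2.4) of [10] by keeping one term of the square function.

The class $H_q^R(\Psi)$ consists of the sums $f=\sum_{l\ge1}t_l$, where $\|t_l\|_q\le2^{-gl}$ and $t_l$ lies in the span of the blocks with $\lambda(s)\le l$.

**Theorem 2.1.** *Let $1<q,p<\infty$, and assume (1.2) and (a)–(d). Then*
$$\sup_{f\in H_q^R(\Psi)}\|f-G_m^{L_p}(f,\Psi)\|_p\ll m^{-g}.$$

**Proof.** Normalize so that $\|\psi_I\|_p=1$. Then (b) gives (2.3). Since $\delta_st_l=0$ for $l<\lambda(s)$, condition (d) gives
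$$\|\delta_sf\|_q\ll\sum_{l\ge\lambda(s)}2^{-gl}\ll2^{-g\lambda(s)}.$$
By (a) and (b), this is (2.2) for $c_I=f_I$. Lemma 2.2 applies, and the sum of its series is $f$ by (c). ∎

## 3. The Basis $U^d$ and the Hölder–Nikol'skii Classes

In one variable, block $0$ of the system $U$ is the constant $1$. For $s\ge1$ and $M:=2^{s-1}$, block $s$ consists of the $2^s$ functions
$$M^{-1/2}\sum_{k=M}^{2M-1}e^{\pm ik(x-y)},\qquad y=2\pi\nu/M,\quad \nu=0,\dots,M-1. \tag{3.1}$$
We label them $U_I$, $I\in D_s$, in any order. For a fixed sign, they arise from the exponentials $e^{\pm ikx}$, $M\le k<2M$, by a unitary discrete Fourier transform. Hence $U$ is an orthonormal basis. So is the system $U^d$ of products
$$U_I(x):=U_{I_1}(x_1)\cdots U_{I_d}(x_d),\qquad I=I_1\times\dots\times I_d.$$

We use two classical univariate facts, valid for $1<r<\infty$ (see [11, Chs. VII and X]):

- *M. Riesz's theorem:* $\|\sum_{k=a}^b\hat f(k)e^{ikx}\|_r\le C_r\|f\|_r$ for all integers $a\le b$.
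- *Bernstein's inequality:* $\|T'\|_r\le n\|T\|_r$ for trigonometric polynomials $T$ of degree at most $n$.

**Lemma 3.1.** *For $1<r<\infty$ and all $s$,*
$$\Big(\sum_{I\in D_s}|\langle f,U_I\rangle|^r\Big)^{1/r}\ll2^{(1/r-1/2)|s|}\|f\|_r, \tag{3.2}$$
*and*
$$\Big\|\sum_{I\in D_s}b_IU_I\Big\|_r\ll2^{(1/2-1/r)|s|}\|b\|_{s,r},\qquad \|U_I\|_r\asymp2^{(1/2-1/r)|s|}\quad(I\in D_s). \tag{3.3}$$

**Proof.** Inequality (3.2) can be applied in one variable at a time, so it suffices to prove it for $d=1$. The case $s=0$ is trivial. For $s\ge1$ fix a sign. The coefficient of $f$ at the function (3.1) is $M^{-1/2}T(y)$, where
$$T(x):=\sum_{k=M}^{2M-1}\hat f(\pm k)e^{\pm ikx}.$$
With $J:=[y,y+2\pi/M]$ we have $|T(y)|\le|J|^{-1}\int_J(|T|+|J||T'|)$. Raise this to the power $r$, apply Jensen's inequality, and average over $y$. By the two classical facts,
$$\Big(\frac1M\sum_y|T(y)|^r\Big)^{1/r}\le\|T\|_r+\frac{2\pi}M\|T'\|_r\le(1+4\pi)\|T\|_r\ll\|f\|_r.$$
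This proves (3.2).

The first inequality in (3.3) is the dual of (3.2) with exponent $r'=r/(r-1)$. It contains the upper bound for $\|U_I\|_r$. The lower bound then follows from $1\le\|U_I\|_r\|U_I\|_{r'}$. ∎

**Theorem 3.1.** *Let $1<q,p<\infty$ and assume (1.2). Then*
$$\sup_{f\in NH_q^R}\|f-G_m^{L_p}(f,U^d)\|_p\ll m^{-g}.$$

**Proof.** Let $f\in NH_q^R$. For each $s$ we construct a function $v_s$ with the same coefficients as $f$ on $D_s$ and with $\|v_s\|_q\ll2^{-g\lambda(s)}$. Take $v_0:=f$.

Fix a Schwartz function $K$ on $\mathbf R$ whose Fourier transform $\int K(t)e^{i\xi t}dt$ equals $1$ at $\xi=0$ and vanishes for $|\xi|\ge1$. For $s\ne0$ choose $j$ with $R_js_j=g\lambda(s)$, put $M:=2^{s_j-1}$, and set
$$v_s:=(-1)^{l_j}\int_{\mathbf R}K(t)\,\Delta_{t/M}^{l_j,j}f\,dt.$$
By (1.1), $\|v_s\|_q\ll M^{-R_j}\ll2^{-g\lambda(s)}$. By the binomial formula,
$$\hat v_s(k)=\hat f(k)\int_{\mathbf R}K(t)(1-e^{ik_jt/M})^{l_j}dt=\hat f(k)\qquad\text{if }|k_j|\ge M.$$
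Every frequency of $U_I$, $I\in D_s$, has $|k_j|\ge M$, so $v_s$ is as required.

Put $\psi_I:=U_I/\|U_I\|_p$ and $c_I:=\|U_I\|_p\langle f,U_I\rangle$. Then (3.3) gives (2.3). Applying (3.2) to $v_s$, we get
$$\|c\|_{s,q}\ll2^{(1/2-1/p)|s|}\,2^{(1/q-1/2)|s|}\,\|v_s\|_q\ll2^{(1/q-1/p)|s|-g\lambda(s)},$$
which is (2.2). The sum of the series in Lemma 2.2 has the same Fourier coefficients as $f$, so it equals $f$. That lemma now gives the theorem. ∎

We turn to the lower estimates, which do not require (1.2). Given $m$, choose powers of two $N_1,\dots,N_d$ with
$$(12m)^{g/R_j}\le N_j<2(12m)^{g/R_j}.$$
Then $N:=N_1\cdots N_d\ge12m$. Suppose that a smooth periodic function $F$ satisfies
$$\|F\|_\infty\ll1,\qquad\|\partial_j^{l_j}F\|_\infty\ll N_j^{l_j},\qquad j=1,\dots,d. \tag{3.4}$$
Then
$$\|\Delta_t^{l_j,j}F\|_\infty\ll\min(1,|N_jt|^{l_j})\le|N_jt|^{R_j}\ll m^g|t|^{R_j}.$$
So a fixed positive multiple of $m^{-g}F$ lies in $NH_q^R$ for every $q$. To prove that $\sigma_m(NH_q^R,\Phi)_p\gg m^{-g}$ for a system $\Phi$, it is therefore enough to find $F$ satisfying (3.4) with $\sigma_m(F,\Phi)_p\gg1$.

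**Theorem 3.2.** *For $1\le q\le\infty$ and $1<p<\infty$,*
$$\sigma_m(NH_q^R,U^d)_p\gg m^{-g}.$$

**Proof.** The function $F(x):=e^{i(N_1x_1+\dots+N_dx_d)}$ satisfies (3.4). Define $s$ by $2^{s_j-1}=N_j$, so that $2^{|s|}=2^dN$. By (3.1), $F$ has $N$ coefficients of modulus $N^{-1/2}$ in block $s$. Subtracting a combination $u$ of $m$ elements of $U^d$ changes at most $m$ of them. Thus (3.2) gives
$$(N-m)^{1/p}N^{-1/2}\ll N^{1/p-1/2}\|F-u\|_p.$$
Since $N\ge12m$, we obtain $\|F-u\|_p\gg1$. ∎

The next lemma is a form of Kashin's theorem [6].

**Lemma 3.2.** *Let $\{e_\nu\}_{\nu=1}^N$ and $\Phi=\{\varphi_k\}$ be orthonormal systems in $L_2$. There are signs $\varepsilon_\nu=\pm1$ such that $f:=\sum_\nu\varepsilon_\nu e_\nu$ satisfies*
$$\sigma_m(f,\Phi)_2^2\ge N-(3mN)^{1/2}.$$

**Proof.** Put $a_k:=\sum_\nu|\langle e_\nu,\varphi_k\rangle|^2$. Bessel's inequality for the two systems gives $a_k\le1$ and $\sum_ka_k\le N$.

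Choose the signs independently and uniformly at random, and expand $\mathbf E|\langle f,\varphi_k\rangle|^4$. Only terms whose four indices coincide in pairs survive. There are three pairings, and for each the moduli of the terms add up to $a_k^2$. Hence
$$\mathbf E\sum_k|\langle f,\varphi_k\rangle|^4\le3\sum_ka_k^2\le3N.$$
Fix signs for which the sum is at most $3N$. For any set $\Lambda$ of $m$ indices, the Cauchy–Schwarz inequality gives $\sum_{k\in\Lambda}|\langle f,\varphi_k\rangle|^2\le(3mN)^{1/2}$. Since $\|f\|_2^2=N$, the lemma follows. ∎

**Theorem 3.3.** *For $1\le q\le\infty$, $2\le p<\infty$, and every orthonormal system $\Phi$,*
$$\sigma_m(NH_q^R,\Phi)_p\gg m^{-g},$$
*with a constant independent of $\Phi$.*

**Proof.** Fix $\eta\in C^\infty(\mathbf R^d)$ supported in $(0,2\pi)^d$ with $(2\pi)^{-d}\int|\eta|^2=1$. On $\mathbf T^d$, the $N$ functions
$$\eta_\nu(x):=\eta(N_1x_1-2\pi\nu_1,\dots,N_dx_d-2\pi\nu_d),\qquad \nu_j=0,\dots,N_j-1,$$
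have disjoint supports and $\|\eta_\nu\|_2=N^{-1/2}$. Thus $F:=\sum_\nu\varepsilon_\nu\eta_\nu$ satisfies (3.4) for every choice of signs. Lemma 3.2 with $e_\nu:=N^{1/2}\eta_\nu$ provides signs for which
$$\sigma_m(F,\Phi)_p^2\ge\sigma_m(F,\Phi)_2^2\ge1-(3m/N)^{1/2}\ge\tfrac12.\qquad∎$$

**Proof of Theorem 1.1.** By the definitions and Theorem 3.1,
$$\sigma_m(NH_q^R,\mathbf O)_p\le\sigma_m(NH_q^R,U^d)_p\le\sup_{f\in NH_q^R}\|f-G_m^{L_p}(f,U^d)\|_p\ll m^{-g}.$$
Theorem 3.2 gives the matching lower bound for the second quantity. For $p\ge2$, Theorem 3.3 gives it for the first. All constants are uniform in $R\in[A,B]$. ∎
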